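# Divide-and-conquer Pursuit of Incoherent Low-rank Latent Matrices with (1+ε) Error Amplification in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods for low-rank latent matrix pursuit (LLMP) run a base algorithm on a few submatrices and infer the other entries. We determine how much error this inference must add. Let the latent $m\times m$ skew-symmetric matrix have rank $r$ and coherence $\mu$. We split the indices at random into groups of size $k\ge 8\mu r\log(4m/\delta)$ and solve one $k\times k$ subproblem per edge of an expander on the groups. Degree $\mathrm{poly}(1/\epsilon)$ suffices once $m/k$ is large in terms of $\epsilon$. With probability $1-\delta$, whatever the base algorithm returns, the root-mean-square error of the combined matrix is at most $1+\epsilon$ times that of the subproblem solutions, plus a term that decays geometrically with the number of rounds. For fixed $\epsilon$, a round takes $mk^2$ operations up to logarithmic factors. Nothing is assumed about the condition number or the noise level. The factor cannot be brought below 1, and solving $k$ full rows and columns, as Pan, Lai, Liu and Yan do, forces a worst-case factor $\Omega(\sqrt{m/k})$. Our constants are large, and the contribution is theoretical.

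## 1. Introduction

Late fusion merges the score lists of several models into one. Ye *et al.* [23] encode each list as a comparison matrix and look for a low-rank matrix common to all of them. This is the LLMP problem, and solving it directly is expensive when the number $m$ of examples is large.

Pan *et al.* [20] therefore solve it only on a cross of $k$ random rows and the matching columns, and fill in the rest by the Nyström formula. Their main theorem asserts that, with probability $(1-\delta)(0.8-\delta)$, the total error is at most $2+3\epsilon$ times the total error on the cross. As printed, this is false (Theorem 2(c)), because it ignores how few entries the cross contains. The meaningful comparison is between errors *per entry*. Even then, every method based on a cross can amplify the error by $\Omega(\sqrt{m/k})$.

We show that for incoherent latent matrices the amplification can be reduced to $1+\epsilon$, up to a numerical tolerance. The bound holds with probability $1-\delta$, for arbitrary base errors, and the combination takes time nearly linear in $m$. There are two ingredients. (1) The subproblems lie on the edges of an expander, so no small part of the data controls the output. For fixed $\epsilon$ they cover $O(km)$ entries, as a cross does. (2) Their solutions are combined by a greedy method with two explicit search directions. The key fact is that, after trimming, the leading singular vectors of *any* skew-symmetric residual supported on the expander are spread out in a fourth-moment sense. The method therefore cannot overfit the solved blocks.

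## 2. Related Work

The analysis in [20] follows Mackey *et al.* [19], whose projection variant loses a factor $2+\epsilon$ but runs the base algorithm on every column block. Later work on noisy and robust CUR decompositions [12, 4] keeps the cross. Another line of work aligns low-rank embeddings of overlapping blocks [1, 25, 24]. The bounds in [25], for example, assume independent sub-Gaussian noise and a bounded condition number.

Combining the subproblems is a matrix completion task with adversarial noise. The oracle benchmark of Candès and Plan [6] corresponds to amplification about 1, and their bound for nuclear norm minimization loses a factor $\sqrt m$. The closest fast method is that of Kelner *et al.* [16]. For incoherent matrices and noise of Frobenius norm $\Delta$, it has error $r^{1.5+o(1)}\Delta$ and uses $\tilde O(mr^{2+o(1)})$ entries and $\tilde O(mr^{3+o(1)})$ time. For bounded $\mu$ and fixed $\epsilon$ we obtain amplification $1+\epsilon$ with $\tilde O(mr)$ entries and $\tilde O(mr^2)$ time. The sampling models differ: their entries are independent, while we choose a non-adaptive block pattern. Our entry count has the order recently proved optimal for noiseless uniform sampling [13]; see also [5]. We know of no earlier nearly linear-time method with constant worst-case amplification.

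Several of our ideas have earlier sources. Factorization norms on expanders appear in [14, 2], with error bounds that do not vanish with the noise. Our greedy loop is an energy-decrement argument as in weak regularity [9]. Trimming heavy rows comes from [17], and the flattening step is an approximate form of Douglas' lemma [7]. The spreading argument follows the pattern of the Lasota–Yorke inequality [18], and a related squaring argument bounds eigenvalue counts in [3].

## 3. Problem Formulation

Given skew-symmetric $T^{(1)},\dots,T^{(n)}\in\mathbb R^{m\times m}$, LLMP solves

$$\min_T\ \|T\|_*+\lambda\sum_{i=1}^n\|T^{(i)}-T\|_1 \tag{1}$$

over skew-symmetric $T$. The target is a skew-symmetric matrix $T_0$ of rank $r$. Let $U\in\mathbb R^{m\times r}$ be an orthonormal basis of its column space. We say that $T_0$ has *coherence* $\mu$ if every row of $U$ has squared norm at most $\mu r/m$.

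A *base algorithm* returns an estimate of a requested submatrix of $T_0$, for instance by solving (1) on that submatrix without the symmetry constraint. If it returns values $B$ on a set $\Omega$ of positions and these are combined into $\hat T$, we put

$$\mathrm{MSE}_{\rm in}=\frac1{|\Omega|}\sum_{(j,l)\in\Omega}(B-T_0)_{jl}^2,\qquad \mathrm{MSE}_{\rm out}=\frac{\|\hat T-T_0\|_F^2}{m^2}.$$

The *amplification* is $(\mathrm{MSE}_{\rm out}/\mathrm{MSE}_{\rm in})^{1/2}$.

## 4. A Divide-and-Conquer Solution

Algorithm 1 has three steps.

**(1) Partitioning the indices.** Let $m=tk$; padding with zeros achieves this and at most doubles $\mu$. Split the indices uniformly at random into $t$ groups of size $k$. Subscripts $a,b$ always denote groups: $X_a$ is a block of $k$ rows and $X_{ab}$ is a $k\times k$ block.

**(2) Solving the subproblems.** Fix a simple $d$-regular graph $G$ on the groups. Let $A$ be its adjacency matrix divided by $d$, and put $\bar A=A-\frac1t\mathbf{11}^T$ and $\theta=\|\bar A\|_2$. For each edge $\{a,b\}$, obtain $B_{ab}$ from the base algorithm and set $B_{ba}=-B_{ab}^T$. Define

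$$\langle X,Y\rangle_G=t\sum_{a,b}A_{ab}\langle X_{ab},Y_{ab}\rangle,\qquad \|X\|_G^2=\langle X,X\rangle_G .$$

Then $\mathrm{MSE}_{\rm in}=\|B-T_0\|_G^2/m^2$.

**(3) Combining the solutions.** Starting from zero, refine the estimate $\ell$ times by the procedure of Section 5.

> **Algorithm 1: Expander divide-and-conquer**
>
> **Input:** $T^{(1)},\dots,T^{(n)}$, $k$, $G$, $\alpha$, $\ell$.
> 1. Draw the partition.
> 2. Compute $B$ on the edges of $G$.
> 3. Set $\hat T=0$. Repeat $\ell$ times: let $X$ be a skew-symmetric matrix of rank at most $k$ closest to $\hat T$ in Frobenius norm, and set $\hat T=\mathrm{Refine}(X)$.
>
> **Output:** $\hat T$, in factored form.

**Remark.** We will need $\theta\le\alpha^{38}$. By Friedman's theorem [8], such graphs exist with $d=O(\alpha^{-76})$ for all $t$ that are large in terms of $\alpha$.

## 5. Efficient Algorithm for Combining the Subproblems

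We write $\dagger$ for the pseudo-inverse and $(\cdot)_+$ for the positive part of a symmetric matrix. For a skew-symmetric residual $R$ given on the solved blocks, let $\tilde R$ be the sparse matrix with blocks $tA_{ab}R_{ab}$. Thus $\langle R,Y\rangle_G=\langle\tilde R,Y\rangle$.

**Flattening.** We first approximate each row block of $X$ by a bounded combination of all rows. Define $M$ by

$$\Gamma_a=\big(X_a^TX_a-\tfrac4tX^TX\big)_+,\qquad M_a=\tfrac4tX_a\big(\tfrac4tX^TX+\Gamma_a\big)^\dagger X^T. \tag{2}$$

Put $\bar X=MXM^T$ and $L(N)=NXM^T+MXN^T$.

**The row direction** corrects components that $X$ already contains. It is $\mathrm{Row}(R)=L(\hat N)$, where

$$\Xi=\tilde RMX^T,\qquad \Theta_a=\big((XX^T)^2+t\,\Xi_a^T\Xi_a\big)^{1/2},\qquad \hat N_a=\Xi_a\Theta_a^\dagger. \tag{3}$$

**The spectral direction** finds new components. Suppose $\|R\|_G\le1$, and let $D$ be block diagonal with blocks

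$$D_a=\Big(t^2\sum_bA_{ab}R_{ab}R_{ab}^T\Big)^{1/2}.$$

Let the scale $s$ range over the powers of two in $[1/k,\,4\alpha^{-2}]$. Let $\Lambda_s$ be the spectral projector of $D$ for $[0,s]$, and put $W_s=s^{-1}\Lambda_s\tilde R\Lambda_s$.

Choose any $\tau_s\in[\alpha^3,2\alpha^3]$. Let the $q_s$ orthonormal columns of $Q_s$ span the singular vectors of $W_s$ with singular values at least $\tau_s$. Since $W_s$ is skew-symmetric, $W_sQ_s=Q_sK_s$ for an invertible skew-symmetric $K_s$. Let $O_s$ be the orthogonal polar factor of $K_s$. Define

$$V=\sum_ss^2q_s,\qquad \mathrm{Spec}(R)=\frac{\alpha^6}{32\sqrt V}\sum_s s\,Q_sO_sQ_s^T, \tag{4}$$

with $\mathrm{Spec}(R)=0$ if $V=0$. Both directions are skew-symmetric.

> **Algorithm 2: Refine($X$)**
> 1. Compute $M$, $\bar X$ and $\rho=\|B-\bar X\|_G$. If $\rho=0$, return $\bar X$. Start an empty list of directions $Z_i$.
> 2. Let $w$ minimize $\|B-\bar X-\sum_iw_iZ_i\|_G^2+\rho^2\|w\|_2^2$. Put $X'=\bar X+\sum_iw_iZ_i$ and $R=B-X'$.
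> 3. Let $Z$ be whichever of $\mathrm{Row}(R)$ and $\rho\,\mathrm{Spec}(R/\rho)$ has the larger $\langle R,Z\rangle_G$.
> 4. If $\langle R,Z\rangle_G\le\alpha^9\rho^2$, return $X'$. Otherwise append $Z$ to the list and go to step 2.

## 6. Theoretical Analysis

Our main theorem bounds the error of the combined matrix by the error of the base algorithm. In operation counts, a dense $q\times q$ spectral decomposition costs $O(q^3)$.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $\epsilon,\delta,\zeta\in(0,1)$, $\alpha=c_0\epsilon$ and $\ell=\lceil2\log_2(1/\zeta)\rceil$. Fix a skew-symmetric $T_0$ of rank $r$ and coherence $\mu$. Suppose that*

$$m=tk,\qquad k\ge8\mu r\log(4m/\delta),\qquad\theta\le\alpha^{38}.$$

*With probability at least $1-\delta$ over the partition, simultaneously for all $B$, Algorithm 1 satisfies*

$$\|\hat T-T_0\|_F\le(1+\epsilon)\|B-T_0\|_G+\zeta\|T_0\|_F. \tag{5}$$

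*For any given $B$, a randomized implementation of step 3 attains (5), with additional failure probability $\delta$, in $dmk^2\ell\,(\epsilon^{-1}\log(m\ell/\delta))^{O(1)}$ operations.*

The output may have rank greater than $r$. Truncating it to rank $r$ at most doubles the error.

The second theorem shows that the constant is optimal and that the cross had to be abandoned. As in [20], $T_S$ is the principal block on a set $S$ of $k$ indices, $T_A$ is the rest of those rows, and $T_C$ is the complementary principal block.

**Theorem 2.** *For $m\ge12$ there is a random skew-symmetric $T_0$ of rank 2 and coherence 1 with the following properties. In (a) and (b), $\Omega$ is a nonempty set of off-diagonal positions chosen independently of $T_0$, and $\hat T$ is any randomized function of $(\Omega,B)$. In (b) and (c), $3\le k\le m/4$.*

*(a) For a suitable $B$ and every $c\in(0,1)$, we have $\mathrm{MSE}_{\rm out}>c\,\mathrm{MSE}_{\rm in}$ with probability at least $\frac12(1-\frac{cm}{m-1})$.*

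*(b) If $\Omega$ is the cross on $S$, then for a suitable $B$ we have $\mathrm{MSE}_{\rm out}\ge\frac m{4k}\mathrm{MSE}_{\rm in}>0$ with probability at least $\frac12$.*

*(c) If $m>2(2+3\epsilon)^2k$, there are inputs arbitrarily close to $T_0$ on which the algorithm of [20], run with $\lambda>1$, violates for every $S$ the bound of [20, Theorem 2], namely*

$$\|T-T_0\|_F\le(2+3\epsilon)\big(\|T_S-T_{0,S}\|_F^2+2\|T_A-T_{0,A}\|_F^2\big)^{1/2}.$$

Taking (1) as the base algorithm gives a guarantee in terms of the inputs.

**Corollary 3.** *In Theorem 1, let $k\ge140\mu r\log(4m/\delta)$. Let $T^{(i)}=T_0+E^{(i)}+\mathcal N^{(i)}$, with all terms fixed and skew-symmetric and $\|\mathcal N^{(i)}\|_F\le\Delta$. Call a position bad if more than $n/8$ of the $E^{(i)}$ are nonzero there, and suppose each row has at most $m/(300\mu r)$ bad positions. If each block is solved by (1) with $\lambda=8\mu r/(nk)$, then with probability at least $1-3\delta$,*

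$$\|\hat T-T_0\|_F\le96\sqrt{\mu rk/\delta}\;\Delta+\zeta\|T_0\|_F.$$

With $k$ of the smallest allowed order, the coefficient of $\Delta$ grows with $m$ only as $\sqrt{\log m}$. It is of order $m$ in [20, Theorem 1], which however allows a constant fraction of randomly placed outliers. All proofs are in the supplementary material.

## 7. Conclusions

For incoherent low-rank latent matrices, subproblems placed on a sufficiently good expander can be combined in nearly linear time with essentially no loss of per-entry accuracy. The comparison is with the base algorithm's error on the small blocks, which may exceed its error on the full matrix. The degree required by our proof is far too large for practice, and we report no experiments. Reducing that degree is the main remaining question.

## Supplementary Material

### A. Cited tools and the random partition

Below, $C$ denotes absolute constants, $\alpha\le1/2$, $\theta\le\alpha^{38}$, and $\|F\|_4=\|F^TF\|_F^{1/2}$ is the Schatten 4-norm. We use three known results.

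**(T1) Matrix Chernoff** [22, Theorem 2.2]. Sample uniformly without replacement from a finite family of positive semidefinite $r\times r$ matrices of norm at most $\beta$. Suppose the sum has mean $\xi I$, and let $x\in[0,1]$. Its least eigenvalue is below $(1-x)\xi$ with probability at most $re^{-x^2\xi/2\beta}$. Its largest is above $(1+x)\xi$ with probability at most $re^{-x^2\xi/3\beta}$.

**(T2) Interpolation** [21]. For matrices $g_1,\dots,g_t$ of equal shape,

$$\Big(\sum_a\Big\|\sum_b\bar A_{ab}g_b\Big\|_4^4\Big)^{1/4}\le\sqrt{2\theta}\,\Big(\sum_b\|g_b\|_4^4\Big)^{1/4}.$$

This is the Riesz–Thorin theorem for Schatten classes, applied to the map that acts by $\bar A$ on diagonal blocks and discards the others. That map has norm at most $\theta$ for the Frobenius norm and at most 2 for the operator norm.

**(T3) Triangular truncation** (Macaev; see [10]). If $(P_i)$ and $(P_j')$ are finite families of mutually orthogonal projectors, then $\|\sum_{i\le j}P_iFP_j'\|_4\le C\|F\|_4$.

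Apply (T1) to the outer products of the rows of $U$, first on each group and then on the union of its $d$ neighbours. Except with probability $4tr\,e^{-k/(8\mu r)}\le\delta$, every $a$ satisfies

$$\tfrac12I\preceq tU_a^TU_a\preceq2I,\qquad\Big\|t\sum_bA_{ab}U_b^TU_b-I\Big\|_2\le d^{-1/2}\le\sqrt\theta. \tag{6}$$

The last inequality holds because, by interlacing on one edge, $A$ has an eigenvalue at most $-1/d$. Sections B–D assume (6).

### B. Matrices whose norm is seen by the graph

For $F$ with $m$ rows, define the norms

$$|F|_\infty=\sqrt t\max_a\|F_a\|_2,\qquad |F|_4=\Big(t\sum_a\|F_a\|_4^4\Big)^{1/4}.$$

The definitions and Cauchy–Schwarz give

$$\|F\|_4\le|F|_4\le t^{1/4}\|F\|_4,\qquad\|F\|_F^2\le\sqrt k\,|F|_4^2,\qquad\|YF^T\|_G\le|F|_\infty\|Y\|_F. \tag{7}$$

Put $\Phi(Z)=\inf\{|F|_4|F'|_4:Z=FF'^T\}$ and

$$\mathcal D(Y,Z)=\langle Y,Z\rangle_G-\langle Y,Z\rangle=t\sum_{a,b}\bar A_{ab}\langle Y_{ab},Z_{ab}\rangle.$$

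**Lemma 1.** *$\Phi$ is a norm with $\|Z\|_F\le\Phi(Z)\le\sqrt t\|Z\|_F$ and $|\mathcal D(Z,Z)|\le\theta\,\Phi(Z)^2$. Moreover,*

$$\Phi(FKF'^T)^2\le|F|_\infty|F'|_\infty\|FK\|_F\|F'K^T\|_F. \tag{8}$$

*Proof.* By rescaling, $\Phi(Z)=\inf\frac12(|F|_4^2+|F'|_4^2)$. The quantity $|F|_4^2=(t\sum_a\|F_aF_a^T\|_F^2)^{1/2}$ is subadditive under concatenation of columns, which gives the triangle inequality. The comparison with $\|Z\|_F$ follows from (7), Hölder's inequality and the balanced SVD factorization.

If $Z=FF'^T$, then $\|Z_{ab}\|_F^2=\langle F_a^TF_a,F_b'^TF_b'\rangle$. Hence $|\mathcal D(Z,Z)|\le\theta|F|_4^2|F'|_4^2$.

For (8), take an SVD $K=Q\Sigma Q'^T$. Then

$$|FQ\Sigma^{1/2}|_4^4=t\sum_a\|F_aQ\Sigma Q^TF_a^T\|_F^2\le|F|_\infty^2\|FK\|_F^2,$$

and the same holds for $F'Q'\Sigma^{1/2}$ with $K^T$ in place of $K$. ∎

For skew-symmetric $H$, define the norm

$$\Psi(H)=\inf\{\|Y\|_F+\Phi(Z):H=YU^T-UY^T+Z\}.$$

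**Lemma 2.** *We have $|\mathcal D(H,H)|\le6\sqrt\theta\,\Psi(H)^2$. In particular, $\|H\|_G\le C\Psi(H)$.*

*Proof.* By (6), $|\mathcal D(YU^T,YU^T)|\le\sqrt\theta\|Y\|_F^2$. Since $\langle Y_aU_b^T,U_aY_b^T\rangle=\langle U_a^TY_a,Y_b^TU_b\rangle$, we also have $|\mathcal D(YU^T,UY^T)|\le2\theta\|Y\|_F^2$.

For $Z=FF'^T$, put $\xi_a=\sum_b\bar A_{ab}F_b'^TU_b$. Hölder's inequality and (T2) give

$$|\mathcal D(YU^T,Z)|=t\Big|\sum_a\langle Y_a,F_a\xi_a\rangle\Big|\le t\sum_a\|Y_a\|_F\|F_a\|_4\|\xi_a\|_4\le2\sqrt\theta\,\|Y\|_F|F|_4|F'|_4.$$

The matrix $Z$ is skew-symmetric, and $\mathcal D$ is unchanged when both arguments are transposed. Expanding and using Lemma 1,

$$|\mathcal D(H,H)|\le(2\sqrt\theta+4\theta)\|Y\|_F^2+8\sqrt\theta\|Y\|_F\Phi(Z)+\theta\Phi(Z)^2.$$

This proves the first claim. The second follows because $\|H\|_F\le2\Psi(H)$. ∎

### C. The spectral direction

**Lemma 3.** *Let $R$ be skew-symmetric with $\|R\|_G\le1$.*

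*(a) Each $W_s$ has at most $4096\,\alpha^{-12}k$ singular values that are at least $\alpha^3/4$.*

*(b) $\Phi(\mathrm{Spec}(R))\le1$.*

*(c) If $\langle R,\mathrm{Spec}(R)\rangle_G\le2\alpha^9$, then $\langle R,Z\rangle_G\le C\alpha\,\Phi(Z)$ for every $Z$.*

*Proof.* Put $W=D^\dagger\tilde R$, so that $\tilde R=DW$. The block row $[\sqrt{A_{ab}}\,tD_a^\dagger R_{ab}]_b$ has norm at most 1. Therefore, for every $F$,

$$(WF)_a^T(WF)_a\preceq\sum_bA_{ab}F_b^TF_b.$$

Summing over $a$ gives $\|W\|_2\le1$, so $\|W_s\|_2\le1$. The Frobenius norm is monotone on positive semidefinite matrices. Splitting $A=\frac1t\mathbf{11}^T+\bar A$ thus gives $|WF|_4^4\le\|F\|_4^4+\theta^2|F|_4^4$, and so

$$|WF|_4\le\|F\|_4+\sqrt\theta\,|F|_4. \tag{9}$$

Also, since the scales are powers of two, any matrices $0\preceq J_s\preceq sI$ satisfy

$$\Big\|\sum_sJ_s\Big\|_F^2\le2\sum_s\sum_{s'\le s}\operatorname{tr}(J_sJ_{s'})\le4\sum_ss\operatorname{tr}J_s. \tag{10}$$

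(a) Let the $q$ orthonormal columns of $Q$ span the singular vectors in question. Their span is invariant under $W_s$, and $\Lambda_sQ=Q$. The matrix $s^{-1}\Lambda_sD$ is a block-diagonal contraction, so (9) gives

$$|Q|_4\le4\alpha^{-3}|W_sQ|_4\le4\alpha^{-3}\big(q^{1/4}+\sqrt\theta|Q|_4\big).$$

Hence $|Q|_4\le8\alpha^{-3}q^{1/4}$. By (7), $q\le\sqrt k|Q|_4^2$, and (a) follows.

(b) Let $F=[\sqrt s\,Q_s]_s$ be the concatenation over all scales, and let $K=\operatorname{diag}(K_s)$. Write $Y=WF=[Y^s]_s$. Then $FK=[s^{-1}\Lambda_sDY^s]_s$, and

$$s^{-1}\Lambda_sD=\sum_{j\ge0}s^{-1}D\,\mathbf 1_{(2^{-j-1}s,\,2^{-j}s]}(D).$$

For fixed $j$, these operators have norm at most $2^{-j}$ and have orthogonal ranges for different $s$. In row block $a$, the $j$th contribution to $FK$ therefore has $\|\cdot\|_4^4$ at most

$$16^{-j}\sum_s\|Y_a^s\|_4^4\le16^{-j}\|Y_a\|_4^4.$$

Summing over $j$ gives $|FK|_4\le2|WF|_4$. Since $\|K^{-1}\|_2\le\alpha^{-3}$, inequality (9) yields

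$$|F|_4\le2\alpha^{-3}\big(\|F\|_4+\sqrt\theta|F|_4\big),$$

and so $|F|_4\le4\alpha^{-3}\|F\|_4$. By (10) with $J_s=sQ_sQ_s^T$, we have $\|F\|_4^4\le4V$. The sum of matrices in (4) equals $F\operatorname{diag}(O_s)F^T$, so its $\Phi$-norm is at most $|F|_4^2\le32\alpha^{-6}\sqrt V$.

(c) We have $\langle R,sQ_sO_sQ_s^T\rangle_G=s^2\|K_s\|_*\ge\alpha^3s^2q_s$. Thus $\langle R,\mathrm{Spec}(R)\rangle_G\ge\alpha^9\sqrt V/32$, and the hypothesis gives $V\le4096$.

It suffices to treat $Z=FF'^T$ with $|F|_4=|F'|_4=1$. Put $g=F^TF+F'^TF'$. By (7), $\|g\|_F\le2$ and $\operatorname{tr}g\le2\sqrt k$. Let $\Pi_s$ be the spectral projector of $g$ for $(\alpha^2s/2,\alpha^2s]$, except that at the smallest scale we use $[0,\alpha^2s]$. These projectors sum to $I$. Define

$$\tilde F=\sum_s\Lambda_sF\Pi_s,\qquad Y=F-\tilde F,$$

and define $\tilde F',Y'$ in the same way.

*Trimming changes little.* Since $s(I-\Lambda_s)\preceq D$,

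$$\sum_ss\|Y\Pi_s\|_F^2\le\sum_a\langle D_a,F_aF_a^T\rangle\le\|R\|_G|F|_4^2\le1,$$

where we used $\sum_a\|D_a\|_F^2=t\|R\|_G^2$. Because $F'^TF'\preceq\sum_s\alpha^2s\Pi_s$, it follows that $\|YF'^T\|_F\le\alpha$. Applying (10) to $J_s=\alpha^{-2}Y\Pi_sY^T$ gives $\|Y\|_4^2\le2\alpha$. The same bounds hold with primed and unprimed factors exchanged. Hence

$$Z-\tilde F\tilde F'^T=YF'^T+FY'^T-YY'^T$$

has Frobenius norm at most $4\alpha$. The $\Lambda_s$ are nested and block diagonal, so (T3) on each row block gives $|\tilde F|_4,|\tilde F'|_4\le C$. The displayed difference therefore has $\Phi$-norm at most $C$. By Lemma 1, its $G$-norm is at most $4\alpha+C\sqrt\theta\le C\alpha$.

*The trimmed matrix has small correlation with $R$.* We have

$$\langle R,\tilde F\tilde F'^T\rangle_G=\sum_ss\,\langle W_s,F\Pi_sF'^T\rangle.$$

Split $W_s$ at the threshold $\tau_s$. The upper part has nuclear norm at most $q_s$, and the lower part has operator norm at most $2\alpha^3$. The matrix $F\Pi_sF'^T$ has operator norm at most $\alpha^2s$ and nuclear norm at most $\frac12\operatorname{tr}(g\Pi_s)$. The sum is thus at most

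$$\alpha^2V+\alpha^3\sum_ss\operatorname{tr}(g\Pi_s)\le\alpha^2V+\alpha^3\Big(2\alpha^{-2}\|g\|_F^2+\tfrac2k\operatorname{tr}g\Big)\le C\alpha.$$

Adding the two estimates proves (c). ∎

### D. Proof of Theorem 1

Put $\eta=\|B-T_0\|_G$.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for every skew-symmetric $X$ and $e=\|X-T_0\|_F$,*

$$\|\mathrm{Refine}(X)-T_0\|_F^2\le\eta^2+C_0\alpha(\eta^2+e^2).$$

*At most $65\alpha^{-18}$ directions are appended. This remains true if each value of $\mathrm{Spec}$ is replaced by a skew-symmetric matrix within Frobenius distance $\alpha^9/\sqrt t$ of it.*

*Proof.* **Flattening.** Let $P=UU^T$ and $Y=(I-P)X$, so that $\|Y\|_F\le e$. From $X_a=P_aX+Y_a$ and (6),

$$X_a^TX_a\preceq\tfrac4tX^TX+2Y_a^TY_a.$$

Hence $\operatorname{tr}\Gamma_a\le2\|Y_a\|_F^2$. The matrix $\Sigma_a=\frac4tX^TX+\Gamma_a$ dominates each of $X_a^TX_a$, $\frac4tX^TX$ and $\Gamma_a$. Splitting $\Sigma_a^\dagger$ into its two square roots gives $\|M_a\|_2\le2/\sqrt t$ and

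$$\|X_a-M_aX\|_F^2=\|X_a\Sigma_a^\dagger\Gamma_a\|_F^2\le\operatorname{tr}\Gamma_a.$$

So $|M|_\infty\le2$, and $N_0=P-M$ satisfies $|N_0|_\infty\le4$ and $\|N_0X\|_F\le3e$. Expanding $PXP=(M+N_0)X(M+N_0)^T$ gives

$$T_0-\bar X=L(N_0)+Z_0,\qquad Z_0=P(T_0-X)P+N_0XN_0^T. \tag{11}$$

By (8), $\Phi(Z_0)\le14e$. For any $N$ we have $L(N)=NXP+PXN^T-NXN_0^T-N_0XN^T$, so (8) also gives

$$\Psi(L(N))\le5\big(\|NX\|_F+e|N|_\infty\big). \tag{12}$$

Thus $\Psi(T_0-\bar X)\le Ce$, and Lemma 2 gives $\rho\le\eta+Ce$.

**The row direction.** Comparison with $w=0$ in step 2 shows that $\|R\|_G\le\rho$ and $\|w\|_2\le1$ throughout. Skew-symmetry gives $\langle R,L(N)\rangle_G=2\langle\Xi,N\rangle$. Put

$$v=\langle\Xi,\hat N\rangle=\sum_a\operatorname{tr}(\Xi_a\Theta_a^\dagger\Xi_a^T).$$

By (3), $|\hat N|_\infty\le1$. Operator monotonicity of the square root gives $\Theta_a\succeq XX^T$, so $\|\hat NX\|_F^2\le v$. By (7), $v=\langle R,\hat NXM^T\rangle_G\le2\rho\sqrt v$. Consequently

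$$\|\mathrm{Row}(R)\|_G\le8\rho,\qquad\Psi(\mathrm{Row}(R))\le C(\rho+e).$$

Since $XX^T\Theta_a^\dagger XX^T\preceq XX^T$,

$$\operatorname{tr}(\Theta_a-XX^T)\le\operatorname{tr}\big(\Theta_a^\dagger(\Theta_a^2-(XX^T)^2)\big)=t\operatorname{tr}(\Xi_a\Theta_a^\dagger\Xi_a^T).$$

Cauchy–Schwarz now gives, for every $N$,

$$\langle\Xi,N\rangle^2\le v\sum_a\operatorname{tr}(N_a\Theta_aN_a^T)\le v\big(\|NX\|_F^2+|N|_\infty^2\,v\big). \tag{13}$$

**The loop.** By Lemmas 1 and 3(b), a spectral direction has $\Phi$-norm at most $2\rho$, even after the allowed perturbation. So every direction $Z$ has $\|Z\|_G\le8\rho$ and $\Psi(Z)\le C(\rho+e)$. Appending $Z$ lowers the optimum of step 2 by at least

$$\frac{\langle R,Z\rangle_G^2}{\|Z\|_G^2+\rho^2}\ge\frac{\alpha^{18}\rho^2}{65}.$$

That optimum starts at $\rho^2$, which bounds the number of directions. In particular, $\|w\|_1\le9\alpha^{-9}$.

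At termination, let $H=T_0-X'=L(N_0)+Z_0-\sum_{i\ge1}w_iZ_i$. We bound the three parts of $\langle R,H\rangle_G$.

- Since $2v\le\alpha^9\rho^2$, (13) gives $\langle R,L(N_0)\rangle_G\le C\alpha\rho(e+\rho)$.
- The allowed perturbation has $G$-norm at most $\alpha^9$, so Lemma 3(c) applies to $R/\rho$. It gives $\langle R,Z_0\rangle_G\le C\alpha\rho e$.
- Optimality of $w$ gives $\langle R,\sum_iw_iZ_i\rangle_G=\rho^2\|w\|_2^2\ge0$.

On the solved blocks, $B-T_0=R-H$. Therefore

$$\|H\|_G^2=\eta^2-\|R\|_G^2+2\langle R,H\rangle_G\le\eta^2+C\alpha(\eta+e)^2.$$

This also holds when $\rho=0$, since then $R=0$. Finally, $\Psi(H)\le C\alpha^{-9}(\eta+e)$. By Lemma 2, replacing $\|H\|_G^2$ with $\|H\|_F^2$ costs at most $C\sqrt\theta\,\alpha^{-18}(\eta+e)^2\le C\alpha(\eta+e)^2$. ∎

**Error bound.** Choose $c_0\le1/(8C_0)$, and let $y_j=\|\hat T-T_0\|_F^2$ after $j$ rounds. Since $r\le k$, the matrix $T_0$ competes in the truncation step, so $e^2\le4y_j$. Lemma 4 gives

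$$y_{j+1}\le(1+\epsilon/8)\eta^2+\tfrac\epsilon2y_j.$$

Since $(1+\epsilon/8)/(1-\epsilon/2)\le(1+\epsilon)^2$, we obtain $y_\ell\le(1+\epsilon)^2\eta^2+2^{-\ell}\|T_0\|_F^2$. This implies (5).

**Running time.** Keep all estimates in factored form. The matrices $\Gamma_a$ and $\Theta_a$ act on the column space of $X$, which has dimension at most $k$. So (2), (3) and the decomposition of $D$ cost $O(dmk^2)$. By Lemmas 3(a) and 4, all estimates have rank at most $k(\epsilon^{-1}\log m)^{O(1)}$. Evaluating them on the solved blocks, solving for $w$ and truncating all fit within the stated bound.

It remains to compute $\mathrm{Spec}$ to the accuracy allowed in Lemma 4. Let $q=\lceil4096\alpha^{-12}k\rceil$. If $2q\ge m$, decompose $W_s$ directly. Otherwise run $j$ steps of subspace iteration for $W_sW_s^T$ from $2q$ Gaussian vectors, at cost $O(dmkq+mq^2)$ per step.

Let $\mathcal E$ be the singular subspace for values at least $\alpha^3/2$. By Lemma 3(a), the $(q+1)$st singular value is below $\alpha^3/4$. The usual norm bounds for a Gaussian matrix and its pseudo-inverse [11] then show that, with probability $1-\delta'$, every unit vector of $\mathcal E$ is within $4^{-j}(m/\delta')^{O(1)}$ of the computed subspace. Up to an error of this order, the compression of $W_sW_s^T$ to that subspace is the direct sum of its restriction to $\mathcal E$ and a block of norm at most $\alpha^6/4$.

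Place $\tau_s$ in the middle of the widest gap left by the computed singular values in $[\alpha^3,2\alpha^3]$. This gap has width $\Omega(\alpha^3/q)$. The spectral projector and the polar factor are then stable, by the Davis–Kahan theorem and $\|K_s^{-1}\|_2\le\alpha^{-3}$. So $j=O(\log(m/(\alpha\delta')))$ steps give the required accuracy. Taking $\delta'$ equal to $\delta$ divided by the number of calls completes the proof. ∎

### E. Proof of Theorem 2

Let $\phi_1,\dots,\phi_m$ be a uniformly random ordering of the angles $2\pi j/m$, and let $\sigma_0,\dots,\sigma_m$ be independent uniform signs. Put

$$(T_0)_{jl}=\sigma_0\sigma_j\sigma_l\sin(\phi_j-\phi_l).$$

The column space is spanned by $(\sigma_j\cos\phi_j)_j$ and $(\sigma_j\sin\phi_j)_j$, so $r=2$ and $\mu=1$. Each row has squared norm $m/2$, and each principal block of size at least 3 has rank 2.

(a) Let $B=0$, and condition on everything except $\sigma_0$. This fixes $\hat T$ and $\mathrm{MSE}_{\rm in}$, and at least one value of $\sigma_0$ gives $\mathrm{MSE}_{\rm out}\ge1/2$. Since $\mathbb E\,\mathrm{MSE}_{\rm in}=\frac m{2(m-1)}$, Markov's inequality gives $\mathrm{MSE}_{\rm in}<\frac1{2c}$ with probability at least $1-\frac{cm}{m-1}$.

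(b) Let $B$ be zero on $S\times S$ and exact on the rest of the cross. Since $|\Omega|\ge km$, we have $0<\mathrm{MSE}_{\rm in}\le k/m$. Flipping $\sigma_0$ and all $\sigma_j$ with $j\in S$ preserves the distribution and $B$, and negates $T_{0,C}$. So with probability at least $1/2$,

$$\|\hat T-T_0\|_F^2\ge\|T_{0,C}\|_F^2\ge m^2/2-km\ge m^2/4.$$

(c) Let every $T^{(i)}$ equal $(1+h)T_0$, with $h>0$. Since $\|\cdot\|_*\le\|\cdot\|_1$ and $\lambda>1$, both subproblems return their input. The block $T_{0,S}$ has rank 2, so the Nyström formula outputs $(1+h)T_0$. Its error is $hm/\sqrt2$, while the claimed bound is at most $(2+3\epsilon)h\sqrt{km}$. ∎

### F. Proof of Corollary 3

The block estimate follows the deterministic approach of [15]. Put $\omega=2\mu r/k$ and $\beta=1/(24\omega)$. The number of bad positions of a given row within a given group is hypergeometric with mean at most $\beta/6$. By the Chernoff bound, it exceeds $\beta$ with probability at most $2^{-\beta}\le\delta/m^2$. Assume that this happens for no row and group, and that (6) holds.

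Fix a solved block and let $H$ be its error. By (6), the row and column spaces of the true block have leverage scores at most $\omega$. Let $H_\perp$ be $H$ projected, on both sides, onto the orthogonal complements of these spaces. Passing from the true block to the solution raises the nuclear norm by at least $\|H_\perp\|_*-\omega\|H\|_1$.

The sign matrix of $H$ restricted to bad positions has operator norm at most $\beta$. Its projection onto the tangent space of the true block has entries of size at most $3\beta\omega$. Hence

$$\|H_{\rm bad}\|_1\le3\beta\omega\|H\|_1+\beta\|H_\perp\|_*.$$

Let $z=\frac1n\sum_i\|\mathcal N^{(i)}_{ab}\|_1$. At any position that is not bad, at least $7n/8$ of the $E^{(i)}$ vanish. So the average $\ell_1$ loss rises by at least $\frac34\|H\|_1-2\|H_{\rm bad}\|_1-2z$. Since $n\lambda=4\omega$, optimality gives

$$\tfrac23\|H_\perp\|_*+\omega\|H\|_1\le8\omega z.$$

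Therefore $\|H\|_F\le\sqrt{2\omega}\|H\|_1+\|H_\perp\|_*\le24\sqrt\omega\,z$. Using $\|\cdot\|_1\le k\|\cdot\|_F$ on each block and Minkowski's inequality,

$$\eta\le24\sqrt{2\mu rk}\cdot\frac1n\sum_i\|\mathcal N^{(i)}\|_G.$$

Each off-diagonal position is solved with probability $dk/(m-1)$, so $\mathbb E\|\mathcal N^{(i)}\|_G^2\le2\Delta^2$. By Markov's inequality, the average above is at most $\sqrt{2/\delta}\,\Delta$ with probability $1-\delta$. Substituting into (5) proves the claim. ∎
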